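# How much can local kernel renormalization gain? A sharp transition at one example per channel in shallow Bayesian convolutional networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local kernel renormalization explains how a convolutional network (CNN) with finitely many channels can outperform its infinite-width limit, but not by how much. We show, for Bayesian networks with one hidden layer, that the answer changes abruptly when the number of examples $P$ crosses the number of channels $N$.

First, we work within the Gaussian equivalence on which the theory rests, which is exact for linear activations. For $3\le P\le N$, the log-evidence exceeds that of the optimally rescaled infinite-width network by less than one bit per example, on every dataset with an invertible kernel. We find the optimal bound on the evidence ratio up to a factor $e$. It becomes infinite at $P=N+1$.

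Second, we treat tanh networks without approximation. Consider binary labels, $n$ well-conditioned patches of dimension $M$, and a readout prior no narrower than the mean-field one. If $P/N$ is bounded away from one from below, learning requires order $M/n$ examples, whatever the correlations between patches. We then construct a translation-invariant task with two patches. At any fixed $P/N>1$, with positive temperature and a suitable prior, the posterior mean reaches any fixed accuracy on it with $O(\log M)$ examples. Fully connected and locally connected networks of any width, and the infinite-width CNN, remain at chance up to $M-3$ examples.

## I. Introduction

A convolutional network without pooling has the same infinite-width kernel as a locally connected network (LCN), in which every patch has its own filters [2]. Any benefit of weight sharing in this architecture is therefore a finite-width effect. Experiments show that finite CNNs often do beat their kernels [2, 3].

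Aiudi et al. [1] explained this observation in the proportional limit, building on Refs. [4, 5]. In their theory the kernel of a fully connected network (FCN) is multiplied by a scalar, which an infinite network can imitate by changing its prior. The kernel of a CNN is instead reshaped by a matrix $\bar Q$ with one entry for each pair of patches. They called this mechanism local kernel renormalization.

For linear activations the picture rests on exact formulas [6, 7], and an approximate extension to deep nonlinear CNNs is given in Ref. [8]. For nonlinear activations it relies on a Gaussian equivalence, which can break down when a few hidden units condense [9]. Two questions follow: (i) how large can the advantage of local kernel renormalization be, over all datasets? (ii) Can its reach and its limits be proved for a nonlinear network, without the Gaussian equivalence?

Earlier work suggests that weight sharing is worth a factor of the order of the number of patches. Lower bounds based on rotational invariance [11, 12] lead to separations between CNNs and LCNs of about this size [13, 14]. Mori and Weber [15] find exactly this factor for online gradient descent on independent patches, and find that spatial correlations can reduce it. For Bayesian networks, Rubin et al. [10] bound the sample size from below by the prior cost of aligning with the target. Their bound is proportional to the temperature, so it gives no information at interpolation.

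In this work we show that both questions are decided by the load $\alpha=P/N$. Below $\alpha=1$ we bound the advantage, in evidence and in sample size, within the Gaussian equivalence (Theorems 1 and 2). We also prove a sample-size lower bound for the exact posterior of a tanh network on well-conditioned patches, down to zero temperature (Theorem 3). Above $\alpha=1$ we give a task on which weight sharing between just two patches reduces the sample size exponentially (Theorem 4).

The load $\alpha=1$ is already known to separate wide from narrow linear FCNs [4]. There, however, the zero-temperature mean predictor does not depend on the width.

## Results

## II. With at least as many channels as examples, the gain is less than one bit per example

An input $x$ consists of $n$ patches $x_1,\dots,x_n\in\mathbb R^M$, which may overlap. We absorb the normalization of the first layer into the patches. The network of Ref. [1] is then

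$$
f(x)=\frac1{\sqrt{nN}}\sum_{a=1}^N\sum_{i=1}^n v_i^a\,\sigma(w^a\cdot x_i).\tag{1}
$$

The filters $W=(w^a)$ have the standard Gaussian prior $\pi$. The readout weights are independent centered Gaussians of variance $1/\lambda_1$. The training set is $(x^\mu,y^\mu)_{\mu\le P}$, and the likelihood is Gaussian with variance $T$.

Let $\Phi$ be the $P\times nN$ matrix with entries $\sigma(w^a\cdot x_i^\mu)/\sqrt{nN}$, and let $\hat K=\Phi\Phi^\top$. We write $\mathcal N(y;\Sigma)$ for the centered Gaussian density. The posterior of the filters and the conditional mean of the readout are

$$
\nu(dW)\propto\mathcal N(y;T+\hat K/\lambda_1)\,\pi(dW),\qquad
\hat v=\Phi^\top(\lambda_1T+\hat K)^{-1}y.\tag{2}
$$

These formulas also define the case $T=0$. We denote the posterior mean of $f$ by $\bar f$. Its test error $\mathrm{err}(\bar f)=\mathbb E\,(y^0-\bar f(x^0))^2$ is the bias term of Ref. [1].

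The patch Gram matrices, the local kernel and the renormalized kernel are

$$
C^{ii}_{\mu\nu}=x_i^\mu\cdot x_i^\nu,\qquad
K^{ij}_{\mu\nu}=\mathbb E_w\,\sigma(w\cdot x_i^\mu)\sigma(w\cdot x_j^\nu),\qquad
K(\bar Q)=\frac1n\sum_{ij}\bar Q_{ij}K^{ij}.
$$

The infinite-width kernel is $\bar K=K(I)$.

The Gaussian equivalence of Ref. [1] replaces the characteristic function of the outputs by $\det(I+Q)^{-N/2}$, where $Q_{ij}=\bar s^\top K^{ij}\bar s/(\lambda_1nN)$. This is the Laplace transform of a Wishart matrix. Before any saddle point is taken, the partition function, or evidence, of that theory is therefore

$$
Z_{\rm GE}(y)=\mathbb E\,\mathcal N\big(y;T+K(\bar Q)/\lambda_1\big),\qquad
\bar Q=\frac1N\sum_{a=1}^N u^au^{a\top},\tag{3}
$$

with independent standard Gaussian vectors $u^a\in\mathbb R^n$. For linear $\sigma$, Eq. (3) is exact.

We compare it with the optimally rescaled infinite-width network,

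$$
Z_\infty^*(y)=\sup_{s>0}\mathcal N(y;s\Sigma),\qquad \Sigma=T+\bar K/\lambda_1 .
$$

At $T=0$ the supremum simply tunes the prior $\lambda_1$. An FCN then satisfies $Z_{\rm GE}\le Z^*_\infty$, which is the first result of Ref. [1] expressed in terms of evidence. The counterpart for CNNs involves the constant

$$
B(P,N)=\frac{\Gamma\!\left(\frac{N+P-1}2\right)\Gamma\!\left(\frac{N-P+1}2\right)}{\Gamma\!\left(\frac N2\right)^2}.
$$

**Theorem 1.** *Let $P\ge3$.*

*(a) Suppose that $P\le N$ and that $\Sigma$ is invertible. For any activation with finite kernel, any patches, any $T\ge 0$ and any $y\ne0$,*

$$
Z_{\rm GE}(y)\le B(P,N)\,Z^*_\infty(y),\qquad B(P,N)\le2^{P-1}.
$$

*(b) Take $\sigma=\tanh$, $n=2$ and $T=0$. The supremum of $Z_{\rm GE}/Z^*_\infty$ over datasets and $\lambda_1$ is at least $B(P,N)/e$ if $P\le N$. It is infinite if $P>N$.*

The proof is in Appendix A. It also extends (a) to deep linear CNNs whose layers have $N_\ell\ge P$ channels, with the constant $\prod_\ell B(P,N_\ell)$.

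By Stirling's formula, the largest gain per example in the proportional limit is

$$
\lim\frac1P\log B=\frac{(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)}{2\alpha}.\tag{4}
$$

It grows as $\alpha/2$ at small load and equals $\log 2$ at $\alpha=1$. Beyond that point no finite bound exists. Since $-\log Z$ is the total log-loss incurred in predicting each label from the previous ones, Eq. (4) bounds the average improvement along the learning curve.

The number of patches does not appear in Eq. (4). The proof shows why. At best, $\bar Q$ amplifies one combination of patches that explains the labels and attenuates another that does not, and two patches are enough for this. An FCN has a single scalar for both purposes.

## III. Below one example per channel, the number of patches limits the gain in sample size

We now turn to the test error. Eliminating $Q$ from the effective action of Ref. [1] gives, up to a constant,

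$$
S(\bar Q)=\operatorname{Tr}\bar Q-\log\det\bar Q+\frac1N\Big[\log\det\Sigma_{\bar Q}+y^\top\Sigma_{\bar Q}^{-1}y\Big],\qquad
\Sigma_{\bar Q}=T+\frac{K(\bar Q)}{\lambda_1}.\tag{5}
$$

Let $f_{\bar Q}$ be the kernel predictor with kernel $K(\bar Q)/\lambda_1$ and ridge $T$. Let $\|\cdot\|_{\bar K}$ be the norm of the reproducing kernel Hilbert space of the infinite-width kernel.

**Theorem 2.** *Suppose that $\alpha<1$ and that $\bar K$ is invertible, and set $\chi=\max\{n,1/(1-\alpha)\}$. For all $T\ge0$ and $\lambda_1>0$, every stationary point $\bar Q\succ0$ of $S$ satisfies*

$$
\|f_{\bar Q}\|_{\bar K}^2\le\chi\;y^\top\bar K^{-1}y .
$$

*Assume also that $|y^\mu|\le1$, that $\bar K\succeq\tau I$, and that $\bar K(x,x)\le1$ for all $x$. For $\eta>0$, train the infinite-width predictor with ridge $1/\eta$ on at least $\chi P/(\tau\eta^2)$ independent examples from the test distribution. Its expected error is at most $(1+\eta)^2\,[\mathrm{err}(f_{\bar Q})+\eta]$.*

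The factor $n$ is attained. Appendix B gives a task on which, in the large-$\lambda_1$ regime studied numerically in Ref. [1], the saddle-point prediction from $P$ examples converges to the infinite-width prediction from $nP$ examples.

Theorems 1 and 2 concern the Gaussian equivalence. The next result concerns the exact posterior (2), so it accounts for any adaptation of the filters, including condensation.

**Theorem 3.** *Let $\sigma=\tanh$, and fix $\delta\in(0,1)$ and $\kappa\ge1$. Assume that:*

- *the training labels are $\pm1$ and the training patches have unit norm;*
- *each $C^{ii}$ has its spectrum in $[1/\kappa,\kappa]$;*
- *each test patch satisfies $\mathbb E\,x_ix_i^\top\preceq(\kappa/M)I$.*

*There is a constant $C=C(\delta,\kappa)$ such that, for $N\ge C$, $P\le(1-\delta)N$, $T\ge0$ and $0<\lambda_1\le N$,*

$$
\mathbb E\,\bar f(x^0)^2\le C\,\min\{n,\;1+\alpha\lambda_1\}\,\frac PM .\tag{6}
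$$

The proof is in Appendices C and D. The range $\lambda_1\le N$ covers all priors from arbitrarily wide ones to the mean-field scaling. Nothing is assumed about the target function or about the dependence between different patches.

By Eq. (6), the network does no better than the zero predictor when $P\ll M/n$. At bounded $\lambda_1$ the same is true whenever $P\ll M$, however many patches share the filters.

## IV. Above one example per channel, two patches give an exponential advantage

Fix a unit vector $e\in\mathbb R^M$ and set $\epsilon=1/M$. Draw $y=\pm1$ uniformly. Independently, draw $z$ uniformly from the sphere of radius $\gamma=\sqrt{1-\epsilon^2}$ in $e^\perp$. The input consists of two non-overlapping patches,

$$
x_1=z+\epsilon ye,\qquad x_2=-z+\epsilon ye.\tag{7}
$$

The distribution is invariant under exchange of the patches, which is a translation by one stride. For $e\propto(1,\dots,1)$ the label is the sign of the sum of all pixels, as in the synthetic experiments of Ref. [1].

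**Theorem 4.** *Consider the task (7) with $\sigma=\tanh$, and fix $\delta\in(0,1/2)$. Statements (a) and (b) hold for $16P\le M\le e^{P/2}$, with probability tending to one over the training set as $P\to\infty$.*

*(a) If $1+\delta\le\alpha\le1/\delta$, $T>0$ is fixed and $\lambda_1=\epsilon^2$, then*

$$
\mathrm{err}(\bar f)\le C(\delta,T)\,\frac{\log M}P .
$$

*(b) If $\alpha\le1-\delta$, then for every $T\ge0$ and $0<\lambda_1\le N$,*

$$
\Big|\sqrt{\mathrm{err}(\bar f)}-1\Big|\le C(\delta)\sqrt{P/M}.
$$

*(c) Let $P\le M-3$. Consider any predictor, possibly randomized, that sees the training and test inputs only through their joint patch Gram matrices $C^{11}$ and $C^{22}$. Its expected error is at least $1-C/\sqrt M$, with $C$ universal.*

The proof is in Appendix E. Part (c) covers the infinite-width limit of the network (1). It also covers Bayesian FCNs and LCNs of any width, depth, activation and temperature, with Gaussian priors of any scale. Indeed, their first-layer pre-activations are Gaussian with a covariance determined by $C^{11}$ and $C^{22}$.

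Theorem 4 has two consequences.

(i) If $M/P\to\infty$ and $\log M=o(P)$, the error of the same CNN, with the same prior and temperature, tends to one for $\alpha<1$ and to zero for $\alpha>1$. The threshold on the load in Theorem 3 is therefore optimal. For $1<\alpha<2$ the successful network still has more hidden neurons than examples.

(ii) Take $P=2N$ equal to a large multiple of $\log M$. The CNN then reaches any fixed accuracy with $O(\log M)$ examples, while the other architectures need about $M$.

The mechanism is visible in the variables $h=w\cdot z$ and $b=w\cdot e$. Define

$$
\phi_-=\frac{\sigma(h+\epsilon b)+\sigma(h-\epsilon b)}2,\qquad
\phi_+=\frac{\sigma(h+\epsilon b)-\sigma(h-\epsilon b)}{2\epsilon},\qquad
v_\pm=\frac{v_1\pm v_2}{\sqrt2}.
$$

Since $\sigma$ is odd,

$$
f(x)=\frac1{\sqrt N}\sum_a\big[v_-^a\,\phi_-^a+\epsilon y\,v_+^a\,\phi_+^a\big].\tag{8}
$$

The antisymmetric mode carries no information about the label, and under the prior it is $1/\epsilon$ times larger than the symmetric mode. The posterior can make it fit the $P$ labels by chance, at a cost $\epsilon^P$ in probability. Alternatively it can shrink the $N$ weights $v_-^a$, at a cost $\epsilon^N$. For $P>N$ the second option wins, and the network learns to pool its two patches. In the language of Ref. [1], $\bar Q$ becomes nearly singular through its off-diagonal entry, which an LCN lacks.

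## V. Discussion

We have found that one example per channel separates two regimes. Below it, local kernel renormalization gains less than one bit of evidence per example, and the number of patches limits its gain in sample size. Above it, both limits fail. In particular, the advantage of finite CNNs over FCNs, LCNs and infinite-width CNNs proposed in Ref. [1] holds for an exact nonlinear posterior, and it can be exponential.

The scope of the results differs. Theorems 1 and 2 describe nonlinear networks only where the Gaussian equivalence holds, so a measured violation of Theorem 1 would show that another mechanism is at work. Theorems 3 and 4 need no such hypothesis. They concern the posterior mean at equilibrium and assume well-conditioned patches.

Three problems remain open: (i) the width of the critical window around $P=N$ in Theorem 4; (ii) the time that Langevin dynamics needs to find the pooling solution; (iii) the analogous thresholds in deep nonlinear CNNs.

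## Appendix A: Derivation of the evidence bound

For $\Sigma\succ0$ define

$$
G(y;\Sigma)=\sup_{s>0}\mathcal N(y;s\Sigma)=\Big(\frac P{2\pi e}\Big)^{P/2}(\det\Sigma)^{-1/2}\,(y^\top\Sigma^{-1}y)^{-P/2}.
$$

Let $k=(P-1)/2\ge1$, and let $\xi$ have the law $\chi^2_N/N$. Then $B(P,N)=\mathbb E\xi^k\,\mathbb E\xi^{-k}$ for $P\le N$, while $\mathbb E\xi^{-k}=\infty$ for $P>N$.

**Lemma 1.** *Let $3\le P\le N$, and let $u^1,\dots,u^N$ be independent standard Gaussian vectors. Let $\hat\Sigma(u)$ be a symmetric $P\times P$ matrix such that, for all $t$ and $u$,*

$$
t^\top\hat\Sigma t=c_t+\frac1N\sum_a u^{a\top}A_tu^a,
$$

*with deterministic $c_t\ge0$ and $A_t\succeq0$. If $\Sigma=\mathbb E\hat\Sigma$ is invertible, then $\hat\Sigma$ is almost surely invertible and $\mathbb E\,G(y;\hat\Sigma)\le B(P,N)\,G(y;\Sigma)$.*

*Proof.* Start from the form $c_t$ and add the $N$ terms one at a time. A vector $t\neq0$ in the current null space has $c_t=0$, hence $A_t\ne0$, so the next term almost surely removes it. Since $N\ge P$, the final null space is trivial.

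The ratio $G(y;\hat\Sigma)/G(y;\Sigma)$ is invariant under linear changes of coordinates and under rescaling of $y$. We may therefore take $\Sigma=I$ and $y=e_1$. Let $\hat\Sigma_\perp$ be the block of $\hat\Sigma$ on $e_1^\perp$. The Schur complement $\det\hat\Sigma/\det\hat\Sigma_\perp=1/(\hat\Sigma^{-1})_{11}$ is at most $\hat\Sigma_{11}$. Hence

$$
\frac{G(y;\hat\Sigma)}{G(y;\Sigma)}\le\hat\Sigma_{11}^k(\det\hat\Sigma_\perp)^{-1/2}
=\int_{e_1^\perp}\frac{dt}{(2\pi)^k}\;\hat\Sigma_{11}^k\,e^{-t^\top\hat\Sigma t/2}.\tag{A1}
$$

We now decouple the two factors of the integrand, in the spirit of the opposite Gaussian product inequality [16]. Fix $t$. Since $c_t+\operatorname{Tr}A_t=|t|^2$,

$$
\mathbb E\,e^{-t^\top\hat\Sigma t/2}=e^{-c_t/2}\det(I+A_t/N)^{-N/2}\le(1+|t|^2/N)^{-N/2}=\mathbb E\,e^{-\xi|t|^2/2}.
$$

Under the law tilted by $e^{-t^\top\hat\Sigma t/2}$, the $u^a$ are independent centered Gaussians with covariance $(I+A_t/N)^{-1}\preceq I$. Under that law $\hat\Sigma_{11}$ is distributed as $\beta_0+\sum_{j\ge1}\beta_j\xi_j$. Here the $\xi_j$ are copies of $\xi$, and the $\beta_j\ge0$, including $\beta_0$, sum to at most one.

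Because $k\ge1$ and $\mathbb E\xi^k\ge1$, Minkowski's inequality bounds the tilted mean of $\hat\Sigma_{11}^k$ by $\mathbb E\xi^k$. The mean of (A1) is thus at most

$$
\mathbb E\xi^k\int\frac{dt}{(2\pi)^k}\,\mathbb E\,e^{-\xi|t|^2/2}=\mathbb E\xi^k\,\mathbb E\xi^{-k}.\qquad\square
$$

**Proof of Theorem 1(a).** Apply Lemma 1 to $\hat\Sigma=T+K(\bar Q)/\lambda_1$, with $c_t=T|t|^2$ and $(A_t)_{ij}=t^\top K^{ij}t/(n\lambda_1)$. Then use $\mathcal N\le G$.

To bound $B$, note that the duplication formula gives

$$
B(N,N)=2^{N-1}\,\frac{\Gamma(\frac{N+1}2)}{\Gamma(\frac N2)}\,\frac{\Gamma(N-\frac12)}{\Gamma(N)}\le2^{N-1},
$$

since $\Gamma(x+\frac12)/\Gamma(x)$ is increasing. The function $\log B$ is convex in $k$ and vanishes at $k=0$. Therefore $B(P,N)\le B(N,N)^{(P-1)/(N-1)}\le 2^{P-1}$. $\square$

For a deep linear CNN without biases, let $\Sigma_\ell$ be the covariance of the noisy outputs given the first $\ell$ layers. Averaging over the later layers removes the cross terms between channels of layer $\ell$. Given the earlier layers, $\Sigma_\ell$ therefore has the form required in Lemma 1, with mean $\Sigma_{\ell-1}$ and with $u^a$ the standardized incoming weights of channel $a$. Applying the lemma once per layer gives the constant $\prod_\ell B(P,N_\ell)$.

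**Proof of Theorem 1(b).** Use the inputs (7), but with mutually orthogonal $z^\mu\perp e$ of norm $\gamma\to0$, and with $\epsilon=\sqrt{1-\gamma^2}$. The feature $\phi_-$ is odd in $h$ and even in $b$, and $\phi_+$ has the opposite parities. Equation (8) then gives

$$
K(\bar Q)=\xi_-\,k_0I+\xi_+\,(k_1yy^\top+k_2I),
$$

where $\xi_\pm=\frac1{2N}\sum_a(u_1^a\pm u_2^a)^2$ are independent copies of $\xi$. The coefficients satisfy

$$
k_0=\mathbb E\phi_-^2\asymp\gamma^2,\qquad
k_1=\epsilon^2\,\mathbb E_b(\mathbb E_h\phi_+)^2\to\mathbb E\sigma(b)^2,\qquad
k_2=\epsilon^2\,\mathbb E_b\operatorname{Var}_h\phi_+=O(\gamma^4).
$$

For any $\hat\Sigma\succ0$ we have $\mathcal N(y;\hat\Sigma)=G(y;\hat\Sigma)\,\psi(y^\top\hat\Sigma^{-1}y/P)$, where $\psi(s)=(se^{1-s})^{P/2}$. Choose $\lambda_1=rk_1P$ with $r=(N+P-3)/N$. As $\gamma\to0$,

$$
\frac{\mathcal N(y;K(\bar Q)/\lambda_1)}{Z^*_\infty(y)}\to\Big(\frac{\xi_+}{\xi_-}\Big)^k\psi(r/\xi_+).
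$$

By Fatou's lemma, $\liminf Z_{\rm GE}/Z^*_\infty\ge\mathbb E\xi^{-k}\,\mathbb E[\xi^k\psi(r/\xi)]$. This is infinite for $P>N$.

For $P\le N$ it equals $B(P,N)\,\mathbb E\psi(r/\xi')$, where $\xi'$ has the law $\chi^2_{N+P-1}/N$. Since $\mathbb E[r/\xi']=1$, two applications of Jensen's inequality give

$$
\mathbb E\psi(r/\xi')\ge\Big(\frac r{\mathbb E\xi'}\Big)^{P/2}=\Big(1+\frac2{N+P-3}\Big)^{-P/2}\ge\frac1e.\qquad\square
$$

## Appendix B: The norm of the saddle-point predictor

**Proof of Theorem 2.** We may assume $y\neq0$. Put $t=\Sigma_{\bar Q}^{-1}y$ and define two positive semidefinite $n\times n$ matrices,

$$
F_{ij}=\frac{t^\top K^{ij}t}{n\lambda_1N},\qquad
E_{ij}=\frac{\operatorname{Tr}(\Sigma_{\bar Q}^{-1}K^{ij})}{n\lambda_1N}.
$$

Stationarity of (5) reads $\bar Q^{-1}=I+E-F$. Also $\operatorname{Tr}\bar QE\le\alpha$, because $K(\bar Q)/\lambda_1\preceq\Sigma_{\bar Q}$.

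Work in an eigenbasis of $\bar Q$, with eigenvalues $q_i$. Set $m_i=q_iF_{ii}$ and $m=\sum_i m_i>0$. The diagonal equations are $q_i=1-q_iE_{ii}+m_i$, so

$$
1-\alpha+m_i\le q_i\le1+m .
$$

Using the concavity of $s\mapsto s/(1-\alpha+s)$, we obtain

$$
\operatorname{Tr}\bar Q^2F\le m(1+m),\qquad
\operatorname{Tr}F=\sum_i\frac{m_i}{q_i}\le\frac m{1-\alpha+m/n}.\tag{B1}
$$

Return to the original basis. The predictor is $f_{\bar Q}(x)=n^{-1/2}\sum_i\mathbb E_w[g_i(w)\sigma(w\cdot x_i)]$, where

$$
g_i(w)=\frac1{\lambda_1\sqrt n}\sum_{j,\mu}\bar Q_{ij}t_\mu\sigma(w\cdot x_j^\mu).
$$

Hence $\|f_{\bar Q}\|_{\bar K}^2\le\sum_i\mathbb E g_i^2=(N/\lambda_1)\operatorname{Tr}\bar Q^2F$.

On the other hand $t\cdot y\ge Nm$ and $t^\top\bar Kt=\lambda_1N\operatorname{Tr}F$. The Cauchy–Schwarz inequality gives $y^\top\bar K^{-1}y\ge Nm^2/(\lambda_1\operatorname{Tr}F)$. Combining these bounds with (B1),

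$$
\frac{\|f_{\bar Q}\|^2_{\bar K}}{y^\top\bar K^{-1}y}\le\frac{1+m}{1-\alpha+m/n}\le\chi .
$$

The second statement follows from a standard leave-one-out argument [17]. Fit $P'+1$ fresh examples with kernel $\bar K$ and ridge $1/\eta$. Since $\bar K(x,x)\le1$, each leave-one-out residual is at most $1+\eta$ times the training residual in absolute value. The sum of squared training residuals is at most the ridge objective evaluated at $f_{\bar Q}$. By exchangeability, the expected error with $P'$ examples is at most

$$
(1+\eta)^2\Big[\mathrm{err}(f_{\bar Q})+\frac{\|f_{\bar Q}\|^2_{\bar K}}{\eta(P'+1)}\Big].
$$

Finally, $\|f_{\bar Q}\|^2_{\bar K}\le\chi P/\tau$. $\square$

**A task with gain $n$.** Let $\sigma=\tanh$, $T=0$ and $x_i^\mu=z_i^\mu+\epsilon y^\mu e$, with labels $\pm1$ and any $\epsilon>0$. Take $e$ and all the $z_i^\mu$, including those of the test point, to be orthonormal. Then $K^{ij}=k_1yy^\top+k_2\delta_{ij}I$ with $k_1,k_2>0$, and

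$$
f_{\bar Q}(x^0)=y^0\,\frac{k_1P_{\rm eff}}{k_2+k_1P_{\rm eff}},\qquad
P_{\rm eff}=P\,\frac{\mathbf 1^\top\bar Q\mathbf 1}{\operatorname{Tr}\bar Q}.
$$

Infinite width corresponds to $P_{\rm eff}=P$. For $\alpha<1$ a stationary point exists, because $S$ diverges at infinity and at the boundary of the positive cone.

Put $D=k_2I+k_1P\,\mathbf 1\mathbf 1^\top$. At any stationary point $F$ is a positive multiple of $D$, and

$$
E=\frac1N\Big[\frac{(P-1)I}{\operatorname{Tr}\bar Q}+\frac D{\operatorname{Tr}D\bar Q}\Big],\qquad
\operatorname{Tr}\bar Q=n-\alpha+\frac{\alpha n\lambda_1}{\operatorname{Tr}D\bar Q}.
$$

As $\lambda_1\to\infty$ these equations force $\operatorname{Tr}\bar Q\to\infty$ and $E\to0$. The least eigenvalue of $\bar Q^{-1}=I+E-F$ then tends to zero, so $\bar Q^{-1}\to I-D/\|D\|$. The kernel of this limit is spanned by $\mathbf 1$. Thus $\bar Q/\operatorname{Tr}\bar Q\to\mathbf 1\mathbf 1^\top/n$ and $P_{\rm eff}\to nP$.

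## Appendix C: Estimates on matrices of tanh features

From here on, $c$ and $C$ denote positive constants that depend only on the fixed parameters and may change from line to line. We write $\pi(F)$ for the mean of $F$ under $\pi$. We use three known facts.

1. *Gaussian concentration* [18]. A centered $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{sF}\le e^{s^2\ell^2/2}$, and hence $\mathbb Ee^{F^2/(4\ell^2)}\le\sqrt2$.
2. *The entropy inequality* [18]. We have $\nu(F)\le\mathrm{KL}(\nu\|\pi)+\log\pi(e^F)$.
3. *Densities of sums* [19]. If independent real variables have densities bounded by $\ell_j$, their sum has density bounded by $\sqrt e\,(\sum_j\ell_j^{-2})^{-1/2}$.

**Lemma 2.** *Fix $\delta$ and $\kappa$. Let $H$ be a $p\times q$ Gaussian matrix with $q\le(1-\delta)p$. Suppose that its entries have means in $[-1,1]$ and a joint covariance with spectrum in $[1/\kappa,\kappa]$. Let $A=\tanh H$ entrywise, and let $\Pi$ be an orthogonal projection of rank $p-1$ with $\Pi\,\mathbb EA=0$. For $p\ge C$ the following hold.*

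*(a) For 1-Lipschitz $\varphi$ and $L\ge C$, $\ \Pr[\|\varphi(H)-\mathbb E\varphi(H)\|>L\sqrt p]\le e^{-cL^2p}$.*

*(b) $\mathbb E\det(A^\top A/p)^{-1}\le e^{Cp}$.*

*(c) For all $\eta>0$, the least singular value satisfies $\Pr[s_{\min}(\Pi A)\le\eta\sqrt p]\le(C\eta)^{cp}$. In particular, $\mathbb E\|(A^\top A/p)^{-1}\|^r\le C^r$ for $1\le r\le cp/4$.*

*Proof.* (a) For unit vectors $s$ and $u$, the quantity $s^\top\varphi(H)u$ is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector. Apply Gaussian concentration and take a union bound over $1/4$-nets of the two spheres.

For (b) and (c), write $H=H'+H''/\sqrt\kappa$, where $H''$ has independent standard Gaussian entries and $H'$ is an independent Gaussian matrix. Given $H'$, the entries of $A$ are independent, with densities bounded by $\ell_{ij}=Ce^{2|H'_{ij}|}$. We also use that a ball of radius $\sqrt p$ in dimension at most $p$ has volume at most $(2\pi e)^{p/2}$.

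(b) We have $\det(A^\top A)=\prod_jd_j^2$, where $d_j$ is the distance from column $j$ to the span of the previous columns. This span has codimension $p_j\ge\delta p\ge4$.

Condition on $H'$ and on the previous columns. Column $j$ lies in the ball of radius $\sqrt p$ and has density at most $\ell_j^{\,p}$, where $\ell_j=C\exp(\frac2p\sum_i|H'_{ij}|)\ge1$. The event $d_j\le\eta\sqrt p$ therefore has conditional probability at most $(C\ell_j)^p\eta^{p_j}$. Integrating this tail, the conditional mean of $p/d_j^2$ is at most $2(C\ell_j)^{2/\delta}$. Hence

$$
\mathbb E\det(A^\top A/p)^{-1}\le C^q\,\mathbb E\exp\Big(\frac4{\delta p}\sum_{ij}|H'_{ij}|\Big).
$$

The exponent is $C$-Lipschitz and has mean at most $Cq$, so Gaussian concentration gives (b).

(c) We follow the usual net argument [20]. Fix a unit vector $u$. Given $H'$, fact 3 and Jensen's inequality bound the density of $(Au)_i$ by $\sqrt e\sum_ju_j^2\ell_{ij}$. The density of $Au$ is thus at most $e^{p/2}\,\mathbb E\prod_i\sum_ju_j^2\ell_{ij}$. The expectation is a convex combination of terms $\mathbb E\prod_i\ell_{i\,j(i)}$, each at most $C^p$. So $Au$ has density at most $C^p$.

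Suppose that $\|A-\mathbb EA\|\le L\sqrt p$ and $s_{\min}(\Pi A)\le\eta\sqrt p$. Fix an $(\eta/L)$-net of the unit sphere, of size at most $(3L/\eta)^q$. Some $u$ in the net has $|\Pi Au|\le2\eta\sqrt p$, and the remaining coordinate of $Au$ lies within $L\sqrt p$ of its mean. This confines $Au$ to a set of volume at most $C^pL\eta^{p-1}$. Together with (a),

$$
\Pr[s_{\min}(\Pi A)\le\eta\sqrt p]\le C^pL^{q+1}\eta^{p-q-1}+e^{-cL^2p}.
$$

For small $\eta$, choose $L=\eta^{-\delta/4}$. For other $\eta$ the claim is trivial once $C$ is large. The moment bound follows by integrating the tail. $\square$

## Appendix D: Lower bound for the exact posterior

We prove Theorem 3. Write the posterior as $\nu=Z_0^{-1}e^{-U-\lambda_1V/2}\,\pi$, where

$$
U=\frac12\log\det\frac{\lambda_1T+\hat K}{\lambda_1T+1},\qquad
V=y^\top(\lambda_1T+\hat K)^{-1}y .
$$

Let $\Lambda=\mathrm{KL}(\nu\|\pi)$. From (2), $|\hat v|^2\le V\le P\|\hat K^{-1}\|$.

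**Step 1: reduction to $\Lambda$ and $\nu(V)$.** As in Ref. [10], we bound the alignment with a test function by its cost under the prior. Let $\mathbb E\,g(x)^2=1$ and set $F_i(w)=\mathbb E_x[g(x)\tanh(w\cdot x_i)]$. This function is odd and $\sqrt{\kappa/M}$-Lipschitz. Gaussian concentration and convexity give

$$
\pi\Big(\exp\Big[\frac M{4\kappa n}\sum_{a,i}F_i(w^a)^2\Big]\Big)\le2^{N/2}.
$$

By the entropy inequality, the posterior mean of $\frac1{nN}\sum_{a,i}F_i(w^a)^2$ is at most $\frac{4\kappa}M(1+\Lambda/N)$.

Now $\mathbb E[g\bar f]=\nu\big(\sum_{a,i}\hat v^a_iF_i(w^a)\big)/\sqrt{nN}$. Applying Cauchy–Schwarz and taking the supremum over $g$,

$$
\mathbb E\bar f^2\le\frac{4\kappa}M\,\nu(V)\Big(1+\frac\Lambda N\Big).\tag{D1}
$$

**Step 2: a variational inequality.** We have $\hat K=\frac1n\sum_i\hat K_i$, where $\hat K_i=A_i^\top A_i/N$ and $(A_i)_{a\mu}=\tanh(w^a\cdot x_i^\mu)$. Lemma 2 applies to each $A_i$ with $p=N$ and $q=P$. The functions $K\mapsto(\det K)^{-1}$ and $K\mapsto\|K^{-1}\|^r$ are convex, so

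$$
\pi\big((\det\hat K)^{-1}\big)\le e^{CN},\qquad
\pi(\|\hat K^{-1}\|^r)\le C^r\quad(1\le r\le cN).\tag{D2}
$$

In particular $\pi(V)\le CP$.

Since $\operatorname{Tr}\hat K\le P$, concavity of $\log\det$ gives $\frac12\log\det\hat K\le U\le0$. Thus $\pi(e^{-2U})\le e^{CN}$, and Jensen's inequality gives $Z_0\ge e^{-C\lambda_1P}$. It follows that

$$
\Lambda\le\log\pi\big((d\nu/d\pi)^2\big)\le C(N+\lambda_1P).\tag{D3}
$$

Let $\rho$ be any probability measure on the filters. The entropy inequality gives

$$
-\log Z_0\le\mathrm{KL}(\rho\|\pi)+\tfrac12\lambda_1\rho(V),\qquad \nu(-2U)\le\Lambda+CN.
$$

Inserting both into $\Lambda=-\nu(U)-\frac12\lambda_1\nu(V)-\log Z_0$, we find a constant $C_1\ge1$ such that

$$
\Lambda+\lambda_1\nu(V)\le C_1N+2\,\mathrm{KL}(\rho\|\pi)+\lambda_1\rho(V).\tag{D4}
$$

**Step 3: the bound with $1+\alpha\lambda_1$.** We claim that $\nu(V)\le CP$. If $\lambda_1P>N$, this is (D4) with $\rho=\pi$.

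Otherwise $\pi((d\nu/d\pi)^2)\le e^{CN}$. Take $r=cN/2$. By Cauchy–Schwarz and (D2),

$$
\nu(\|\hat K^{-1}\|)\le\nu(\|\hat K^{-1}\|^r)^{1/r}\le(e^{CN}C^r)^{1/r}\le C,
$$

which proves the claim. Now (D1) and (D3) give $\mathbb E\bar f^2\le C(1+\alpha\lambda_1)P/M$.

**Step 4: the bound with $n$.** If $\Lambda\le2C_1N$, then (D1) and Step 3 give $\mathbb E\bar f^2\le CP/M$. So assume $\Lambda>2C_1N$.

Choose $w_*$ with $w_*\cdot x_1^\mu=y^\mu$ for all $\mu$ and $|w_*|^2\le\kappa P$. For $0<\theta\le1$, let $\rho$ be the prior with every filter shifted by $\theta w_*$. Then $2\,\mathrm{KL}(\rho\|\pi)\le\kappa\theta^2PN$.

Under $\rho$ we have $\mathbb EA_1=m\,\mathbf 1y^\top$, where $m=\mathbb E\tanh(h+\theta)\ge c\theta$ and $h$ is standard Gaussian. The mean row $\bar a=A_1^\top\mathbf 1/N$ satisfies $\bar a^\top\hat K_1^{-1}\bar a\le1$ and $\rho(|\bar a-my|^4)\le CP^2/N^2\le C$. Hence

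$$
V\le n\,y^\top\hat K_1^{-1}y\le\frac{2n}{m^2}\Big(1+|\bar a-my|^2\,\|\hat K_1^{-1}\|\Big).
$$

Apply Lemma 2(c) with $\Pi$ projecting orthogonally to $\mathbf 1$. With Cauchy–Schwarz, this gives $\rho(V)\le Cn/\theta^2$.

Since $\lambda_1\le N$, Eq. (D3) gives $\Lambda\le C_2PN$ for a constant $C_2\ge2\kappa$. Take $\theta^2=\Lambda/(C_2PN)$. The first two terms on the right of (D4) then sum to at most $\Lambda$. Therefore $\nu(V)\le\rho(V)\le CnPN/\Lambda$, and (D1) gives $\mathbb E\bar f^2\le CnP/M$. $\square$

## Appendix E: The two-patch task

Let $Z$ be the matrix with rows $z^\mu$. These rows are Gaussian vectors in $e^\perp$ rescaled to norm $\gamma$. Since $M\ge16P$, the standard bounds on singular values of Gaussian matrices place the spectrum of $ZZ^\top$ in $[1/2,2]$ with probability tending to one. For parts (a) and (b) we fix such a training set.

Part (b) is then Theorem 3 with $n=2$ and $\kappa=3$. Indeed $C^{11}=C^{22}=ZZ^\top+\epsilon^2yy^\top$, and $\mathbb E\,x_ix_i^\top\preceq(2/M)I$.

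### 1. The CNN learns for $\alpha>1$

We prove part (a). Constants depend only on $\delta$ and $T$, and $P$ is large. Note that $\epsilon\le1/P$.

In (8), put $u=v_-$ and $v=\epsilon v_+$. Their prior variances are $\epsilon^{-2}$ and $1$. Let $\Phi_\pm$ be the $P\times N$ matrices of the features $\phi_\pm$, and let $Y=\mathrm{diag}(y)$. The posterior density of $W$ with respect to $\pi$ is proportional to

$$
\omega=\epsilon^{-N}\det(T+FF^\top)^{-1/2}e^{-J/2},\qquad F=N^{-1/2}\,[\,\Phi_-/\epsilon,\ Y\Phi_+],
$$

where

$$
J=\min_{u,v}\Big\{\frac1T\Big|y-\frac{\Phi_-u+Y\Phi_+v}{\sqrt N}\Big|^2+\epsilon^2|u|^2+|v|^2\Big\}\le\frac PT .\tag{E1}
$$

The minimizer $(\hat u,\hat v)$ is the conditional mean of the readout. We call the corresponding function $\hat f_W$, so that $\bar f=\nu(\hat f_W)$.

Let $H_{\mu a}=w^a\cdot z^\mu$, $b_a=w^a\cdot e$, $A=\sigma(H)$ and $A'=\sigma'(H)$. Under $\pi$ the vector $b$ is standard Gaussian and independent of $H$. Lemma 2 applies to $H$ with $p=P$, $q=N$ and $\Pi$ projecting orthogonally to $y$. Since $|\sigma''|\le1$,

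$$
|\phi_--\sigma(h)|\le\epsilon^2b^2,\qquad|\phi_+-b\sigma'(h)|\le\epsilon b^2.\tag{E2}
$$

**Step 1: very rare prior events remain rare.** Define

$$
\Delta=\det\Big(T+\frac{AA^\top}{N\epsilon^2}+\frac{YA'\,\mathrm{diag}(b_a^2)\,A'^\top Y}N\Big),\qquad\omega_0=\epsilon^{-N}\Delta^{-1/2},
$$

and let $\nu_0\propto\omega_0\,\pi$. The gradient of $F\mapsto\log\det(T+FF^\top)$ has operator norm at most $T^{-1/2}$. Replacing the columns of $F$ one at a time and using (E2),

$$
|\log\det(T+FF^\top)-\log\Delta|\le C\epsilon|b|^2.\tag{E3}
$$

Because $P>N$,

$$
\epsilon^{2N}\det\Big(T+\frac{AA^\top}{N\epsilon^2}\Big)=T^{P-N}\det\Big(\epsilon^2T+\frac{A^\top A}N\Big).
$$

The last term inside $\Delta$ is positive semidefinite with trace at most $\alpha|b|^2$. Hence

$$
e^{-CP}\det(A^\top A/P)\le\epsilon^{2N}\Delta\le e^{C(P+|b|^2)}.
$$

Restricting to $|b|^2\le2N$ shows that $\pi(\omega)$ and $\pi(\omega_0)$ are at least $e^{-CP}$. Lemma 2(b) and the independence of $b$ and $H$ show that $\pi(\omega^2)$ and $\pi(\omega_0^2)$ are at most $e^{CP}$. By Cauchy–Schwarz, there is a constant $C_0$ such that every event $\mathcal A$ satisfies

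$$
\max\{\nu(\mathcal A),\nu_0(\mathcal A)\}\le e^{C_0P}\,\pi(\mathcal A)^{1/2}.\tag{E4}
$$

**Step 2: a good event.** Let $\beta_a=\mathbb E_z\sigma'(w^a\cdot z)$, which is a $\sqrt{2/M}$-Lipschitz function of $w^a$. Its prior mean $\bar\beta\ge c$ is also the prior mean of each entry of $A'$. Let $\mathcal G$ be the event that:

- $|b|^2\le LP$, and the set $\mathcal I=\{a:1/L\le|b_a|\le L\}$ has at least $N/2$ elements;
- $\|A\|\le L\sqrt P$, $\ \|A'-\bar\beta\,\mathbf 1\mathbf 1^\top\|\le L\sqrt P$ and $s_{\min}(\Pi A)\ge\sqrt P/L$;
- $\|W\|\le L\sqrt M$ and $\sum_a(\beta_a-\bar\beta)^2\le L$.

By Lemma 2, Gaussian concentration and a binomial bound, $\pi(\mathcal G^c)\le e^{-c(L)P}$ with $c(L)\to\infty$ as $L\to\infty$. Using (E4), fix $L$ so that $\nu(\mathcal G^c)$ and $\nu_0(\mathcal G^c)$ are at most $e^{-P}$.

On $\mathcal G$ we have $J\le C$. To see this, take $u=0$ in (E1), with $v_a=\sqrt N/(\bar\beta|\mathcal I|b_a)$ for $a\in\mathcal I$ and $v_a=0$ otherwise. Then $|v|\le C$, and by (E2),

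$$
\Big|\frac{\Phi_+v}{\sqrt N}-\mathbf 1\Big|\le\frac{\|A'-\bar\beta\,\mathbf 1\mathbf 1^\top\|}{\bar\beta\sqrt{|\mathcal I|}}+C\epsilon\sqrt P\le C .
$$

**Step 3: no $b_a$ is large.** By (E3) and $0\le J\le C$, the ratio $\omega/\omega_0$ lies between two positive constants on $\mathcal G$. Since $\nu_0(\mathcal G)\ge1/2$, every event satisfies $\nu(\mathcal A\cap\mathcal G)\le C\nu_0(\mathcal A)$.

The weight $\omega_0$ is a decreasing function of each $|b_a|$. Under $\nu_0$, therefore, $|b_a|$ is stochastically smaller than under the prior. Put $s=\sqrt{8\log M}$ and $\mathcal G'=\mathcal G\cap\{\max_a|b_a|\le s\}$. A union bound gives

$$
\nu(\mathcal G'^c)\le e^{-P}+CPM^{-4}.\tag{E5}
$$

**Step 4: the predictor on $\mathcal G'$.** From $J\le C$ we get $\epsilon|\hat u|\le C$ and $|\hat v|\le C$, and the training residual has norm at most $C$. Set $\zeta_a=b_a\hat v_a$, so that $|\zeta|\le Cs$, and set $m=\bar\beta\sum_a\zeta_a/\sqrt N$. By (E2) and Cauchy–Schwarz, uniformly over inputs of the form (7),

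$$
\hat f_W(x)=\frac1{\sqrt N}\sum_a\big[\hat u_a\sigma(w^a\cdot z)+y\,\zeta_a\sigma'(w^a\cdot z)\big]+O(\epsilon s).\tag{E6}
$$

Evaluate (E6) on the training set and use the bound on $A'-\bar\beta\,\mathbf 1\mathbf 1^\top$. This gives

$$
\big|(1-m)\,y-A\hat u/\sqrt N\big|\le Cs .
$$

Applying $\Pi$ removes the first term, and the bound on $s_{\min}(\Pi A)$ yields $|\hat u|\le Cs$. The bound on $\|A\|$ then yields $|1-m|\le Cs/\sqrt P$.

At a test point, (E6) can be rearranged as

$$
\begin{aligned}
\hat f_W(x^0)-y^0={}&(m-1)y^0+\frac{y^0}{\sqrt N}\sum_a\zeta_a(\beta_a-\bar\beta)+O(\epsilon s)\\
&+\frac1{\sqrt N}\sum_a\hat u_a\sigma(w^a\cdot z^0)+\frac{y^0}{\sqrt N}\sum_a\zeta_a\big[\sigma'(w^a\cdot z^0)-\beta_a\big].
\end{aligned}
$$

The first line is $O(s/\sqrt P)$. Apart from the sign $y^0$, each term of the second line is a centered function of $z^0$ with Lipschitz constant at most $Cs\|W\|/\sqrt N$. The Poincaré inequality on the sphere bounds its variance by the squared Lipschitz constant divided by $M-2$, which is $O(s^2/P)$. Hence $\sqrt{\mathrm{err}(\hat f_W)}\le Cs/\sqrt P$ on $\mathcal G'$.

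**Step 5: averaging over the posterior.** For every $W$, Eq. (E1) and the bounds $|\phi_-|\le1$ and $|\phi_+|\le1/\epsilon$ give $|\hat f_W|\le CM\sqrt P$. By Minkowski's inequality and (E5),

$$
\sqrt{\mathrm{err}(\bar f)}\le\frac{Cs}{\sqrt P}+CM\sqrt P\,\big(e^{-P}+PM^{-4}\big)\le C\sqrt{\frac{\log M}P},
$$

where the last step uses $16P\le M\le e^{P/2}$. $\square$

### 2. The other architectures do not learn

We prove part (c). The use of rotational invariance follows Refs. [11, 12].

Reveal all the training variables $z^\mu$ and $y^\mu$ to the predictor. Since the patches have unit norm, its only information about the test point is the list

$$
z^\mu\cdot z^0+\epsilon^2y^\mu y^0=z^\mu\cdot(p+y^0d),\qquad d=\epsilon^2Z^\top(ZZ^\top)^{-1}y .
$$

Here $p$ is the projection of $z^0$ on the span of the $z^\mu$. The predictor thus observes $p+y^0d$.

The density of $p$ is proportional to $(\gamma^2-|p|^2)^{(M-P-3)/2}$ on the ball of radius $\gamma$. It is nonincreasing in $|p|$ because $P\le M-3$. The density of $p+d$ therefore dominates that of $p-d$ on the half-space facing $d$, and is dominated by it on the other half-space. Their total variation distance is

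$$
\mathrm{TV}=\Pr\big[\,|p\cdot d|\le|d|^2\big]\le C\sqrt M\,|d| ,
$$

since one coordinate of $z^0$ has density at most $C\sqrt M$.

Let $\tilde y$ be the conditional mean of $y^0$ given the observation. Given the training set, every predictor has error at least $1-\mathbb E\tilde y^2\ge1-\mathbb E|\tilde y|=1-\mathrm{TV}$.

It remains to average over the training set. The entry $((ZZ^\top)^{-1})_{\mu\mu}$ is the inverse squared distance from $z^\mu$ to the span of the other rows. That squared distance is $\gamma^2$ times a $\mathrm{Beta}(\frac{M-P}2,\frac{P-1}2)$ variable, or simply $\gamma^2$ when $P=1$. The labels are independent signs, so

$$
\mathbb E|d|^2=\epsilon^4\,\mathbb E\operatorname{Tr}(ZZ^\top)^{-1}=\frac{\epsilon^4P\,(M-3)}{\gamma^2(M-P-2)}\le\frac2{M^2}.
$$

Hence $\mathbb E\,\mathrm{TV}\le C/\sqrt M$, which completes the proof of Theorem 4. $\square$
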